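# Online Mixture of Dependent Experts: Tight Regret Bounds for Plurality Voting under $k$-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online mixture-of-experts (OMoE) model of Liu and Etesami, a learner estimates each expert separately and then chooses voting weights as if the experts were independent. We determine how far the independence assumption can be relaxed. Suppose that the experts vote over $D$ labels and that every $k$ of them are independent. We construct a panel on which every learner based on marginal statistics has regret $\Omega(\min\{1,\sqrt{\log D/k}\})$ per round. When only $m$ experts can be queried per round, the same bound holds for all learners, up to a horizon exponential in $k$. We then prove that no panel is worse. For arbitrary weights and marginals, the winner of a plurality vote is within total variation distance $O(\sqrt{\log D/k})$ of the winner under full independence, provided that $k\ge\ln(2D)\,(\ln\ln(2D))^3$. Earlier bounded-independence theorems for such votes lose powers of $D$ and degrade when some votes are rare.

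## 1 Introduction

A committee of experts can outperform its best member, and the size of the gain depends on how the members' errors overlap. Liu and Etesami [1] showed how to learn such a committee online. Their algorithms, SEE for equal votes and $\theta$-WMV for weighted votes, estimate individual competencies and optimize a formula for the accuracy of independent voters. For $N$ experts and $T$ rounds they give a regret bound of $O(\sqrt{NT\log T})$ for $\theta$-WMV. An extra factor $N/m$ covers the *targeted-$m$* setting, where only $m$ experts can be queried in a round.

**Dependent Experts:** The intended experts are language models, whose errors are known to be correlated [2]. Section 2.1 of [1] suggests that the guarantees extend to correlated experts, because the algorithms use only marginals. But once the experts are dependent, the formula being optimized is no longer the accuracy of the committee. Moreover, a learner that sees $m$ experts at a time can never test more than $m$-wise independence. Open-ended tasks add a second difficulty, since the catalogue of answers can be very large. This leads to the question: *how much regret does limited independence cause, and how does it grow with the catalogue?*

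**Key Contributions:** Throughout, we write
$$L:=\ln(2D),\qquad \gamma:=\min\{1,\sqrt{L/k}\}.$$

> **A Hard Panel:** We construct $k$-wise independent experts, each as good as a coin toss, whose weighted vote has accuracy $\frac12+\Omega(\gamma)$.

> **Regret Lower Bounds:** Learners based on marginals lose $\Omega(\gamma)$ per round at arbitrarily long horizons. In the targeted-$m$ setting, every learner loses $\Omega(\gamma)$ per round up to a horizon exponential in $k$.

> **A Matching Jury Theorem:** For $k\ge L\ln^3L$, passing from full to $k$-wise independence moves the law of the winner by $O(\gamma)$. Both lower bounds are therefore tight in $k$ and $D$ simultaneously.

## 2 Problem Setting

There are $N$ experts and a standardized catalogue of $D\ge2$ labels. A random context induces votes $X=(X_1,\dots,X_N)\in[D]^N$ with joint law $\mu$. We write $p_{ic}:=\mathbb P(X_i=c)$, and $\bar\mu$ for the product of the marginals of $\mu$.

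**Aggregation function:** Given weights $\theta\in\mathbb R_+^N\setminus\{0\}$, label $c$ receives the tally
$$S_c:=\sum_i\theta_i\,\mathbb I(X_i=c).$$
The winner $\mathrm{Win}_\theta$ is the label with the largest tally, with ties broken uniformly at random.

**Scoring function:** Each label has a known score $\mathrm{sc}(c)\in[0,1]$. For question answering, labels may be indexed relative to the correct answer. The accuracy of a vote is
$$\mathbb P_{\rm maj}(\mu,\theta):=\mathbb E_\mu[\mathrm{sc}(\mathrm{Win}_\theta)].$$
The quota rule of [1] is the case of two labels, correct and incorrect, with one constant voter added to set the quota.

**Assumption 1. $k$-wise Independence:** *Under $\mu$, the votes of any set of at most $k$ experts are independent.*

**Jury Theorems under Limited Independence:** Häggström, Kalai and Mossel [3] and Neeman [4] prove laws of large numbers for dependent voters who all favour one alternative. Our question concerns close contests as well, and the nearest results come from pseudorandomness.

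For unbiased bits, Benjamini, Gurel-Gurevich and Peled [5] show that $k$-wise independence changes simple majority by $O(1/\sqrt k)$. Diakonikolas et al. [6] obtain $O(\log k/\sqrt k)$ for arbitrary weights. With $D$ labels, the event that one given label wins is an intersection of $D-1$ halfspaces. For such intersections, Gopalan, O'Donnell, Wu and Zuckerman [7] reach error $\epsilon$ with $k=\tilde O(D^6/\epsilon^2)\cdot\mathrm{poly}(1/\alpha)$, where $\alpha$ is the least nonzero probability of an outcome. The recent sandwiching bounds of [8] are also polynomial in the number of halfspaces. The polylogarithmic bound of [9] concerns a specially designed generator, rather than all $k$-wise independent laws.

### 2.1 Egalitarian Majority Voting

The basic example of harmful dependence is parity [5]. Take an odd number $n$ of experts, each correct with probability $1/2$. Condition the number of correct votes to have the parity of $(n+1)/2$. Any $n-1$ experts remain independent, yet simple majority has accuracy
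$$\frac12+2^{-n}\binom{n-1}{(n-1)/2}=\frac12+\Theta(n^{-1/2}).\tag{1}$$
For nine experts this is about $0.637$. A large catalogue permits a stronger example.

### 2.2 Weighted Plurality Voting

Form pairs of labels $g^+,g^-$ for $g\le\lfloor D/2\rfloor$, with scores $1$ and $0$ respectively. A *balanced expert of type $g$* votes for $g^+$ or $g^-$, each with probability $1/2$. The *mirror image* $\mu^\dagger$ of a law on balanced experts exchanges $g^+$ and $g^-$ in every vote. By symmetry,
$$\mathbb P_{\rm maj}(\mu,\theta)+\mathbb P_{\rm maj}(\mu^\dagger,\theta)=1\quad\text{for all }\theta.\tag{2}$$
In particular, every vote of independent balanced experts has accuracy exactly $1/2$.

**Proposition 1. Hard Panel:** *There is an absolute constant $c_0>0$ with the following property. For all $k\ge1$ and $D\ge2$, some panel of $n_0=O(Dk\log(2Dk))$ balanced, $(k+1)$-wise independent experts has a weighted vote of accuracy at least $\frac12+c_0\gamma$.* (Proof in Appendix A.1.)

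The construction confines the tallies to a lattice. The best good label then ties with the best bad label with probability $\Omega(\gamma)$. A shift that no $k$ experts can detect breaks these ties in favour of the good label. The next theorem shows that no construction gains more.

**Theorem 1. Stability of the Plurality Winner:** *There is an absolute constant $C$ with the following property. If Assumption 1 holds with $k\ge L\ln^3L$, then for every $\theta$ and every set $\mathcal B$ of labels,*
$$\big|\mathbb P_\mu(\mathrm{Win}_\theta\in\mathcal B)-\mathbb P_{\bar\mu}(\mathrm{Win}_\theta\in\mathcal B)\big|\le C\gamma.$$
*Consequently, $|\mathbb P_{\rm maj}(\mu,\theta)-\mathbb P_{\rm maj}(\bar\mu,\theta)|\le C\gamma$ for every scoring function.*

*Sketch of Proof:* Bounded independence nearly determines the joint law of a few tallies once they are blurred by noise. The more tallies we inspect, the more noise we need. We therefore find the winner in two stages. A coarse reading of the leading tallies produces a shortlist, and a fine reading decides among the shortlisted labels. Three-way near-ties are rare enough that a shortlist of ten suffices.

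The chance that the fine noise lets a label overtake the leader is at most $O(\gamma)$ times the sum of $1/D$ and that label's chance of winning. Winning events are disjoint, so summing over labels costs nothing further. (The complete proof is in Appendices A.2 and A.3.)

The factor $\sqrt{\log D}$ parallels Nazarov's bound on the Gaussian surface area of polytopes (see [10]). Charging boundaries to disjoint events also underlies Kane's bound on their sensitivity [11]. The blurring follows the FT-mollification method of [12, 13].

## 3 Online Learning

Combinatorial bandit algorithms typically need the expected reward to be determined by the marginals. In that case, Merlis and Mannor [14] obtain regret bounds for smooth rewards that barely depend on the number of arms played. For dependent arms and a maximum-type reward, Simchowitz, Jamieson and Recht [15] hide a good subset behind higher-order correlations. We combine both ideas with the results of Section 2.

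**Notion of Regret:** Vote vectors are drawn independently across rounds from an unknown $\mu$. In round $t$ the learner picks at most $m$ experts and weights $\theta^t$ supported on them, and then sees the votes of those experts. Full information is the case $m=N$.

**Definition 1. Regret:** *Let $\theta^*$ be the most accurate weight vector supported on at most $m$ experts. Then*
$$R_T:=\mathbb E\sum_{t=1}^T\big(\mathbb P_{\rm maj}(\mu,\theta^*)-\mathbb P_{\rm maj}(\mu,\theta^t)\big).$$

### 3.1 Learning from Marginals

A full-information learner is *marginal* if $\theta^t$ is a possibly randomized function of $t$ and of the number of times each expert has voted for each label. The algorithm $\theta$-WMV is of this kind.

**Theorem 2. Lower Bound for Marginal Learners:** *Let $N\ge2n_0$. For every marginal learner there is a $k$-wise independent law on which $\limsup_{T\to\infty} R_T/T\ge c_0\gamma/2$.*

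*Sketch of Proof:* Place the hard panel next to its mirror image. By the local limit theorem, the vote counts eventually carry almost no information about which is which. (The complete proof is in Appendix A.4.)

### 3.2 Targeted-$m$ Online Voting

With limited queries, access to joint statistics does not help for a long time.

**Theorem 3. Lower Bound for All Learners:** *Let $n_0\le m\le N$ and $T\le(N/(2mn_0))^{k+1}$. For every learner there is a $k$-wise independent law on which $R_T\ge c_0\gamma T/2$.* (Proof in Appendix A.5.)

**Remark 1. Heterogeneous Competencies:** Up to constant factors, Theorems 2 and 3 remain true for experts with distinct competencies above $1/2$. They thus hold under the incrementality assumption of [1], with a small increment. Using example (1) as the panel gives both bounds for egalitarian committees on two labels, at rate $1/\sqrt k$. (See Appendix A.5.)

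A standard optimistic learner attains these rates.

> **Algorithm 1: Optimistic Voting from Marginals**
>
> Set $\beta:=D\ln(T+1)+\ln(NT^2)$. In each round:
> 1. Let $\hat p_i$ be the empirical law of the $n_i$ votes seen from expert $i$.
> 2. Let $\mathcal P_i:=\{p:\mathrm{KL}(\hat p_i\|p)\le\beta/n_i\}$, or the set of all laws if $n_i=0$.
> 3. Maximize $\mathbb P_{\rm maj}(p'_1\otimes\dots\otimes p'_N,\theta)$ over $p'_i\in\mathcal P_i$ and over $\theta$ supported on at most $m$ experts.
> 4. Play the maximizing $\theta$ and record the votes on its support.

**Theorem 4. Matching Regret Bound:** *If Assumption 1 holds with $k\ge L\ln^3L$, then for every $m$, Algorithm 1 has*
$$R_T=O\big(\sqrt{NDT}\,\log(2NT)+\gamma T\big).$$
(Proof in Appendix A.6.)

Since $\gamma\ge1/\sqrt k$, Theorems 3 and 4 give the following.

**Corollary 1. Targeted-$m$ Minimax Regret:** *Let $k\ge L\ln^3L$ and $m\ge n_0$. The minimax regret over $k$-wise independent experts is $\Theta(\gamma T)$ whenever*
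$$NDk\log^2(2NT)\le T\le\big(N/(2mn_0)\big)^{k+1}.$$

## 4 Conclusion

No-regret learning from marginal competencies does not survive dependence among the experts, but the loss has a definite size. Under $k$-wise independence it is of order $\sqrt{\log D/k}$ per round in the worst case. The upper bound is uniform over the number of experts, their weights and their competencies.

The results have three limitations. First, for $k<L\ln^3L$ we have only the trivial upper bound, which exceeds the lower bound by a factor $O(1+\ln^{3/2}L)$. Second, the factor $\sqrt{\log D}$ in the regret lower bounds uses several acceptable labels. With a single correct label, Theorem 1 is still tight (Remark 2), but the regret lower bound we prove is only of order $1/\sqrt k$ per round. Third, we make no claim that Algorithm 1 is computationally efficient.

## A Proofs for Core Theory

The letter $C$ denotes absolute constants that may change from line to line.

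### A.1 Proof for Proposition 1

**One Group:** Let $n\in\{k+2,k+3\}$ be even, and let $q\ge4$ be a power of two. A block of $\log_2q$ experts of type $g$, with weights $1,2,\dots,q/2$, gives weight $u\in\{0,\dots,q-1\}$ to $g^+$ and weight $q-1-u$ to $g^-$. Their votes are the binary digits of $u$.

A group consists of $n$ blocks. Put $s:=n(q-1)/2$, and draw $(u_1,\dots,u_n)$ uniformly subject to $\sum_ju_j\equiv s\pmod q$. The two tallies of the group are then $s\pm qJ$ for an integer $J$. The map $u_j\mapsto q-1-u_j$ shows that $J$ is symmetric.

Finally, replace $u_1$ by $u_1+1 \bmod q$. Both before and after this shift, any $n-1$ blocks are independent and uniform. Except with probability $1/q$, the new tallies of $g^+$ and $g^-$ are $s+qJ+1$ and $s-qJ-1$.

**The Panel:** Take $G\le D/2$ independent groups of distinct types. The experts are balanced and $(k+1)$-wise independent. If no shift wraps around, a good label wins exactly when $\max_gJ_g\ge\max_g(-J_g)$. By symmetry, the accuracy is at least
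$$\frac12+\frac\pi2-\frac Gq,\qquad\text{where }\pi:=\mathbb P\big(\max_gJ_g=\max_g(-J_g)\big).$$
We show that for every $q$ some $G$ gives $\pi\ge\gamma/C$. Taking $q$ of order $D/\gamma$, with a large enough constant, then proves the proposition with $n_0=Gn\log_2q$.

**Ties Are Frequent:** The variable $J$ is within $1/2$ of a sum of $n-1$ independent centered variables, each with range shorter than $1$. Hoeffding's lemma gives
$$e_j:=\mathbb E\max_{g\le2^j}|J_g|\le\tfrac12+\sqrt{\tfrac n2\ln 2^{j+1}}.$$

Suppose that $D\ge4$, and put $j_0:=\lfloor\log_2(D/2)\rfloor\ge L/3$. Some $j<j_0$ satisfies $e_{j+1}-e_j\le e_{j_0}/j_0\le C\sqrt{k/L}$. Take $G=2^{j+1}$, and let $M,M'$ be the maxima of $|J_g|$ over the two halves of the groups. They are i.i.d. integers with
$$b:=\mathbb E|M-M'|=2(e_{j+1}-e_j)\le C\sqrt{k/L}.$$
Some integer $x$ has $\mathbb E|M-x|\le b$. By Markov's inequality, at most $4b+1$ values carry half the mass of $M$. Cauchy–Schwarz then gives
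$$\mathbb P(M=M')\ge\frac1{4(4b+1)}\ge\gamma/C.$$
Given the magnitudes, the signs of the nonzero $J_g$ are independent and uniform. Hence $\pi\ge\frac12\mathbb P(M=M')$.

If $D\le3$, take $G=1$, so that $\pi=\mathbb P(J=0)$. Without the congruence, $\sum_ju_j-s$ is a difference of two i.i.d. sums, so its largest atom is at $0$. The largest atom of $J$ is therefore also at $0$. Markov's inequality gives $\pi\ge1/(2(4e_0+1))\ge\gamma/C$. ∎

**Remark 2. A Single Correct Label:** For $D\ge3$, use the construction on $D-1$ labels without the shift. If there are several groups, keep half of them. The leading tally has an atom of mass $\Omega(\gamma)$ at some integer $x$. Under independence that atom has mass at most $D/q$.

Now make the remaining label the only correct one, and support it by one constant voter of weight $x+\frac12$ or $x-\frac12$. Under either law, these two accuracies differ by the mass of the atom. For large $q$, one of the two weights therefore has $|\mathbb P_{\rm maj}(\mu,\theta)-\mathbb P_{\rm maj}(\bar\mu,\theta)|=\Omega(\gamma)$.

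### A.2 Auxiliary Lemmas for Theorem 1

Discard the experts of weight zero. We allow each tally $S_c$ to include a fixed additive offset. For $\rho\ge0$, define
$$V_c(\rho):=\sum_ip_{ic}(1-p_{ic})\min\{1,\theta_i^2/\rho^2\},$$
where the minimum is $1$ if $\rho=0$. This function is continuous and nonincreasing, and it tends to $0$ as $\rho\to\infty$.

Under $\bar\mu$, the indicators $\mathbb I(X_i=c)$ are negatively associated [16]. Hence, for nonnegative functions $f_c$ that are all nondecreasing or all nonincreasing,
$$\mathbb E_{\bar\mu}\prod_cf_c(S_c)\le\prod_c\mathbb E_{\bar\mu}f_c(S_c).\tag{3}$$

The first lemma is a relative form of the Kolmogorov–Rogozin inequality, in the spirit of the local tail bounds of [17, 18].

**Lemma 1. Slowly Varying Tails:** *Let $B_i$ be independent Bernoulli$(p_i)$ variables. Suppose that $F(B)$ increases by at least $\theta_i$ whenever $B_i$ changes from $0$ to $1$. Let $\rho>0$ and $0<\eta\le1$ satisfy*
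$$V:=\sum_ip_i(1-p_i)\min\{1,\theta_i^2/\rho^2\}\ge576L/\eta^2.$$
*Put $H(u):=\mathbb P(F>u)+1/D$ and $w_\eta(x):=\min\{e^{\eta(|x|+1)},2D\}$. Then for all $u\in\mathbb R$ and $x\ge0$,*
$$H(u-x\rho)\le w_\eta(x)H(u),\qquad H(u)-H(u+x\rho)\le\eta(x+1)H(u).\tag{4}$$

*Proof.* Rescale so that $\rho=1$. Let $\alpha_i:=\min\{1,\theta_i\}$, $Z:=\sum_i\alpha_i(B_i-p_i)$ and $\psi(y):=\min\{3,(y-u+2)_+\}$. Write $F_i^0,F_i^1$ for the values of $F$ with $B_i$ set to $0$ and $1$. If $u-1<F\le u$, then $\psi(F_i^1)-\psi(F_i^0)\ge\alpha_i$. This difference is never negative, so
$$\mathbb E[Z\psi(F)]=\sum_i\alpha_ip_i(1-p_i)\,\mathbb E[\psi(F_i^1)-\psi(F_i^0)]\ge V\big(H(u-1)-H(u)\big).$$

Take $\lambda:=\sqrt{L/V}\le1$ and $z:=2\sqrt{LV}$. Since $\mathbb Ee^{\lambda Z}\le e^{\lambda^2V}$, we have $\mathbb E(Z-z)_+\le\lambda^{-1}e^{-L}\le z/D$. Thus
$$\mathbb E[Z\psi(F)]\le3z\,\mathbb P(F>u-2)+3\,\mathbb E(Z-z)_+\le3zH(u-2).$$
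Together these give, for every $u$,
$$H(u-1)-H(u)\le\tfrac\eta4H(u-2).$$

If $H(u-1)\ge2H(u)$, this forces $H(u-2)\ge2H(u-1)$. Iterating would make $H$ unbounded. So $H(u-1)<2H(u)$ everywhere, and the last display yields $H(u-1)\le(1+\eta)H(u)$. Both parts of (4) follow by iteration and from $1/D\le H\le2$. ∎

Note that (4) is trivially true when $\rho=0$. The next lemma uses Ingham's product construction [19].

**Lemma 2. Smoothing Kernel:** *Let $\ell:=1+\ln\lceil L\rceil$. There is an even probability density $\kappa$ such that $\|\kappa^{(j)}\|_1\le3^{-j}$ for all $j\ge0$, and*
$$\kappa(x)\,w_\eta(x)\le C(1+|x|)^{-8}\quad\text{whenever }\eta\le1/(17\ell).$$

*Proof.* With $\operatorname{sinc}y:=\sin(y)/y$, let $\kappa$ be proportional to
$$\operatorname{sinc}^8(x/48)\prod_{j=1}^{\lceil L\rceil}\operatorname{sinc}^2\!\Big(\frac x{12\ell j}\Big).$$
The Fourier transform is supported in $[-1/3,1/3]$. Bernstein's inequality states that $\|f'\|_1\le\frac13\|f\|_1$ for every integrable $f$ with this property. This gives the derivative bounds.

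Since $\operatorname{sinc}^2y\ge1-y^2/3$, the displayed function is at least $1/2$ on $[-1,1]$. Its integral is therefore at least $1$. Each factor with $j\le|x|/(12e\ell)$ is at most $e^{-2}$. So the product over $j$ is at most
$$\max\{e^{2-|x|/(6e\ell)},e^{-2L}\}\le e^3/w_\eta(x).$$
The first factor supplies the polynomial decay. ∎

We use the following form of the Bonferroni inequalities twice, once over experts and once over labels.

**Lemma 3. Truncated Inclusion–Exclusion:** *Let $y$ be a finite family of marks, of which $n$ differ from a distinguished null mark. Let $y^I$ be obtained by nullifying the marks outside $I$. For a function $|\Phi|\le1$, put $\Phi_J(y):=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Phi(y^I)$. Then $\Phi_J(y)=0$ if some mark in $J$ is null, and*
$$\Big|\Phi(y)-\sum_{|J|<r}\Phi_J(y)\Big|\le3^r\binom nr.$$

*Proof.* A null mark in $J$ makes the terms cancel in pairs. Möbius inversion gives $\Phi=\sum_J\Phi_J$, which settles the case $n<r$. For $n\ge r$, the left side is at most $1+\sum_{j<r}2^j\binom nj$. Now use $\binom nj\le\binom nr\binom rj$ and the binomial theorem. ∎

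The last lemma combines the Taylor argument of [12, 13] with a separation of heavy and light weights, as in [6, 7].

**Lemma 4. Smooth Functions of a Few Tallies:** *Let $J$ be a set of labels with scales $\rho_c\ge0$, and put $W:=\sum_{c\in J}V_c(\rho_c)$. Let $f:\mathbb R^J\to[-1,1]$. Suppose that for every $s$, the map $u\mapsto f((s_c+\rho_cu_c)_{c\in J})$ is smooth, with all partial derivatives of all orders bounded by $1$ in absolute value. Under Assumption 1,*
$$|\mathbb E_\mu f(S_J)-\mathbb E_{\bar\mu}f(S_J)|\le C\,2^{|J|}e^{CW}2^{-k/2}.$$

*Proof.* We may assume that $k\ge4$. Let $d$ be the largest even integer with $2d\le k$. Call expert $i$ *heavy* for $c$ if $\theta_i>\rho_c$, and *light* for $c$ otherwise.

The mark $y_i$ lists, for each $c\in J$ for which $i$ is heavy, the difference between $\mathbb I(X_i=c)$ and its more likely value. The zero list is null. The number $n$ of non-null marks has mean $\nu\le2W$. Put
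$$u_c:=\sum_{i\text{ light for }c}\frac{\theta_i}{\rho_c}\big(\mathbb I(X_i=c)-p_{ic}\big).$$
Each $S_c$ is a function of the marks plus $\rho_cu_c$, so we can write $f(S_J)=\Phi(y,u)$.

Apply Lemma 3 in $y$ with $r=d$. Replace each $\Phi_I(y,\cdot)$ with $|I|<d$ by its Taylor polynomial of degree $d-1$ at $0$. The remainder is at most $2^{|I|}\|u\|_1^d/d!$, and it vanishes if a mark in $I$ is null. Since $\|u\|_1=\max_{\sigma\in\{\pm1\}^J}\langle\sigma,u\rangle$, we obtain a function $P$ with
$$|f(S_J)-P|\le Q:=3^d\binom nd+\sum_{j<d}2^j\binom nj\sum_{\sigma\in\{\pm1\}^J}\frac{\langle\sigma,u\rangle^d}{d!}.$$
Both $P$ and $Q$ are sums of functions of at most $2d\le k$ votes. Their means therefore agree under $\mu$ and $\bar\mu$, and the difference to be bounded is at most $2\mathbb E_{\bar\mu}Q$.

The first term of $Q$ has mean at most $(3\nu)^d/d!\le2^{-d}e^{6\nu}$. Since $x^d/d!\le2^{-d}\cosh(2x)$, the second term is at most $2^{-d}3^n\sum_\sigma e^{2\langle\sigma,u\rangle}$.

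Under $\bar\mu$ we have $\mathbb E9^n\le e^{8\nu}$. Also $\langle\sigma,u\rangle=\sum_i(\phi_i(X_i)-\mathbb E\phi_i(X_i))$, where $\phi_i(c)=\sigma_c\theta_i/\rho_c$ if $c\in J$ and $i$ is light for $c$, and $\phi_i(c)=0$ otherwise. The summands are bounded by $2$, and
$$\operatorname{Var}\phi_i(X_i)=\tfrac12\sum_{c\ne c'}p_{ic}p_{ic'}\big(\phi_i(c)-\phi_i(c')\big)^2\le2\sum_cp_{ic}(1-p_{ic})\phi_i(c)^2.$$
The variances sum to at most $2W$, so $\mathbb Ee^{4\langle\sigma,u\rangle}\le e^{CW}$. Cauchy–Schwarz completes the proof. ∎

### A.3 Proof for Theorem 1

**Parameters:** Put
$$\epsilon:=A\sqrt{L/k},\qquad\eta:=\epsilon^{4/5},\qquad R:=\epsilon^{-1/5},\qquad\Lambda:=\ln(1/\epsilon).$$
Here $A\ge1$ is an absolute constant fixed in Step 2, and the constants $C$ below do not depend on it. It suffices to prove a bound $C\epsilon$ when $\epsilon$ is below a small constant chosen after $A$. Otherwise the theorem is trivial.

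In this range $k\ge L\max\{1,\ln L\}^3$, so $\ell\le3(A/\epsilon)^{2/3}$ and $\eta\ell\le3A^{2/3}\epsilon^{2/15}\le1/17$. Thus Lemma 2 applies to $w:=w_\eta$.

Set
$$v:=12\cdot576\,L/\eta^2,\qquad v^*:=12\cdot576\,L/\epsilon^2.$$
The *coarse scale* $\rho_c$ is the least $\rho\ge0$ with $V_c(\rho)\le v$. The *fine scale* $\delta_c\le\rho_c$ is defined in the same way from $v^*$. A positive scale attains its level with equality.

To break ties, add tiny i.i.d. continuous offsets to the tallies. It suffices to prove the bound for almost every fixed choice of offsets. So we may assume that different labels have no common possible value of $S_c$, and no common possible value of $S_c-2R\rho_c$.

Let $\xi_c,\zeta_c,\zeta'_c$ be i.i.d. with density $\kappa$, independent of the votes. Define one coarse and two fine *readings* of each tally:
$$\tilde S_c:=S_c+\rho_c\xi_c,\qquad\hat S_c:=S_c+\delta_c\zeta_c,\qquad\hat S'_c:=S_c+\delta_c\zeta'_c.$$

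**Step 1. Few Labels Are in Contention:** As $\tau$ increases, $\sum_c\mathbb P_{\bar\mu}(S_c-2R\rho_c>\tau)$ falls from $D$ to $0$ in jumps of size at most $1$. Fix $\tau$ at which it lies in $[\min\{D,\Lambda\},\Lambda+1]$. By (3),
$$\mathbb P_{\bar\mu}(S_c-2R\rho_c\le\tau\text{ for all }c)\le\epsilon.\tag{5}$$
If the sum equals $D$, this probability is zero.

Let $H_c(u):=\mathbb P_{\bar\mu}(S_c>u)+1/D$ and $h_c:=H_c(\tau+2R\rho_c)$. Then $\sum_ch_c\le3\Lambda$. Since $\eta R\le1$, Lemma 1 gives
$$H_c\big(\tau-(|x|+7R)\rho_c\big)\le Cw(x)h_c\quad\text{for all }x.\tag{6}$$

Call $c$ *active* if $\tilde S_c+R\rho_c>\tau$, and let $n$ be the number of active labels. By (6) and Lemma 2, label $c$ is active with $\bar\mu$-probability at most $Ch_c$. Integrating out the noise and using (3) gives $\mathbb E_{\bar\mu}\binom nr\le(C\Lambda)^r/r!$. We can therefore fix a positive integer $r\le C\Lambda$ with
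$$3^r\,\mathbb E_{\bar\mu}\binom nr\le\epsilon.\tag{7}$$

**Step 2. Local Functions Cannot Tell the Laws Apart:** Call a $[-1,1]$-valued function *local* if it depends only on the coarse readings of a fixed set $J$ of at most $r$ labels, and on the fine readings of at most ten fixed labels in $J$.

Average a local function over the noise. The result satisfies the hypothesis of Lemma 4, with scale $\delta_c$ for the finely read labels and scale $\rho_c$ for the others. Indeed, changing $u_c$ translates at most three noise variables, each at speed at most $1$. The $j$-th derivative of their joint density therefore has $L^1$ norm at most $(3\cdot\frac13)^j=1$.

For small $\epsilon$ we have $W\le rv+10v^*\le11v^*\le Ck/A^2$. Fix $A$ so large that the bound in Lemma 4 is at most $C2^r2^{-k/4}$. Recall that $k\ge L/\epsilon^2$ and $r\le C\ln(1/\epsilon)$. So, for small $\epsilon$, the means of a local function under $\mu$ and $\bar\mu$ differ by at most
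$$\omega:=\epsilon\,(3D)^{-r}.$$
In particular, the symmetry of $\xi_c$ and Lemmas 1 and 2 give, for every $u$,
$$\mathbb P_\mu(S_c>u)\le2\,\mathbb P_\mu(\tilde S_c>u)\le2\,\mathbb E[w(\xi_c)]H_c(u)+2\omega\le CH_c(u).\tag{8}$$

**Step 3. A Two-Stage Election:** Define the level $\tau^*$ and the *shortlist* $K$ by
$$\tau^*:=\max_{c\text{ active}}(\tilde S_c-R\rho_c),\qquad K:=\{c\text{ active}:\tilde S_c+R\rho_c\ge\tau^*\},$$
with $\tau^*=-\infty$ if no label is active. The election *succeeds* if $\tau^*>\tau$ and $|K|\le10$. Its output is then
$$O=(O_1,O_2):=\Big(\arg\max_{c\in K}\hat S_c,\ \arg\max_{c\in K}\hat S'_c\Big).$$
Otherwise its output is a failure symbol. We claim that
$$\text{the laws of }O\text{ under }\mu\text{ and }\bar\mu\text{ are within total variation distance }4\epsilon.\tag{9}$$

Mark each active label by its three readings, and give the other labels the null mark. The indicator $\Phi$ of any event about $O$ is a function of these marks.

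Let $|I|<r$. The shortlist computed from $y^I$ depends only on the coarse readings in $I$. Splitting according to its value writes $\Phi(y^I)$ as a sum of at most $2^{|I|}$ local functions. Hence $\sum_{|J|<r}\Phi_J$ is a signed sum of at most $\sum_{j<r}\binom Dj3^j\le(3D)^r$ local functions. Likewise, $\binom nr$ is a sum of at most $D^r$ local functions. Lemma 3 and (7) now give
$$|\mathbb E_\mu\Phi-\mathbb E_{\bar\mu}\Phi|\le2(3D)^r\omega+2\epsilon=4\epsilon.$$

**Step 4. The Winner Is Shortlisted:** Let $\mathcal G$ be the event that no label has both $|\xi_c|>R$ and $S_c+(|\xi_c|+R)\rho_c>\tau$. By (6), (8) and Lemma 2, under either law,
$$\mathbb P(\text{not }\mathcal G)\le C\sum_ch_c\int_{|x|>R}\kappa(x)w(x)\,dx\le C\Lambda R^{-7}\le C\epsilon.$$
On $\mathcal G$, every active label has $|\xi_c|\le R$, and every label with $S_c>\tau$ is active.

Suppose that $\mathcal G$ holds and the election succeeds. The label attaining $\tau^*$ has tally at least $\tau^*$, so the true winner $a$ has $S_a\ge\tau^*>\tau$. Thus $a$ is active and $\tilde S_a+R\rho_a\ge S_a\ge\tau^*$. That is, $a\in K$.

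**Step 5. Under Independence the Election Succeeds:** By (5) and Step 4, both $\mathcal G$ and $\tau^*>\tau$ hold except with $\bar\mu$-probability $C\epsilon$. In that case every $c\in K$ satisfies $|S_c-\tau^*|\le2R\rho_c$. It remains to bound the chance that also $|K|\ge11$.

Write $\alpha_{ib}:=\min\{1,\theta_i/\rho_b\}$. Say that $b$ *leans on* $c\ne b$ if $\sum_ip_{ib}p_{ic}\alpha_{ib}^2>v/3$. Over all $c\ne b$, these sums add up to $V_b(\rho_b)\le v$. So each label leans on at most two others.

Join two labels if either leans on the other. Every subgraph of this graph has average degree at most four, so the graph is $5$-colourable. Any eleven labels therefore contain a *free triple*, in which no label leans on another.

Name a free triple in $K$ as $a,b,c$, with $\rho_a\le\rho_b,\rho_c$. Then the following event occurs:
$$E_{abc}:=\{S_a>\tau-2R\rho_a,\ \ |S_b-S_a|\le4R\rho_b,\ \ |S_c-S_a|\le4R\rho_c\}.$$
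We bound its probability for each fixed free triple. Tallies never tie, so we may assume that $\rho_b,\rho_c>0$. Then $V_b(\rho_b)=V_c(\rho_c)=v$.

Generate each vote by drawing two independent copies and choosing one with a fair coin. Let $I_b$ be the set of experts whose two copies are $b$ and a label outside $\{a,b,c\}$. Define $I_c$ similarly. The two sets are disjoint. Freeness gives
$$\mathbb E\sum_{i\in I_b}\alpha_{ib}^2=2\sum_ip_{ib}(1-p_{ia}-p_{ib}-p_{ic})\alpha_{ib}^2\ge2v/3.$$
By the Chernoff bound, this random sum and its analogue for $c$ are both at least $v/3$, except with probability $2e^{-v/12}$.

Condition on the information $\mathcal F$ consisting of all the copies and all the coins outside $I_b\cup I_c$. Then $S_a$ is fixed, and $S_b$ and $S_c$ are independent. Outside the exceptional event, Lemma 1 applies to each of them with $V\ge v/12$. If $S_a>\tau-2R\rho_a$, we apply (4) to the interval $(S_a-5R\rho_b,\,S_a+4R\rho_b]$ and get
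$$\mathbb P(|S_b-S_a|\le4R\rho_b\mid\mathcal F)\le10\eta R\,\big(\mathbb P(S_b>\tau-7R\rho_b\mid\mathcal F)+1/D\big).$$
The same holds for $c$. Conditional independence, followed by (3) and (6), gives
$$\begin{aligned}\mathbb P_{\bar\mu}(E_{abc})&\le2e^{-v/12}+100\eta^2R^2\,\mathbb E_{\bar\mu}\prod_{j\in\{a,b,c\}}\big(\mathbb I(S_j>\tau-7R\rho_j)+1/D\big)\\&\le2e^{-v/12}+C\epsilon^{6/5}h_ah_bh_c.\end{aligned}$$
The sum over free triples is at most $2D^3e^{-v/12}+C\epsilon^{6/5}\Lambda^3\le C\epsilon$. So the election fails with $\bar\mu$-probability at most $C\epsilon$.

**Step 6. Under Independence Fine Noise Rarely Matters:** For each label $c$, define
$$F_c:=S_c-\max_{j\ne c}S_j,\qquad\hat F_c:=S_c-\max_{j\ne c}\hat S_j.$$
Generate $X_i$ from the indicator $B_i=\mathbb I(X_i=c)$ and an independent fallback label different from $c$. Fix the fallback labels and the noise of the labels $j\ne c$. Changing $B_i$ from $0$ to $1$ raises $S_c$ by $\theta_i$ and raises no other tally.

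Hence (4) holds for both $F_c$ and $\hat F_c$, with $(\delta_c,\epsilon)$ in place of $(\rho,\eta)$. It is linear in $H$, so it survives averaging over what we fixed. Each $F\in\{F_c,\hat F_c\}$ is independent of $\zeta_c$ and almost surely nonzero. Therefore
$$\begin{aligned}\mathbb P_{\bar\mu}(|F|\le\delta_c|\zeta_c|)&\le\epsilon\,\mathbb E\big[(2|\zeta_c|+1)w(\zeta_c)\big]\big(\mathbb P_{\bar\mu}(F>0)+1/D\big)\\&\le C\epsilon\big(\mathbb P_{\bar\mu}(F>0)+1/D\big).\end{aligned}\tag{10}$$

Suppose that $S$ and $\hat S$ have different winners. The winner $c$ of their coordinatewise maximum then loses in $S$ or in $\hat S$. In the first case $|F_c|\le\delta_c|\zeta_c|$, and in the second case $|\hat F_c|\le\delta_c|\zeta_c|$.

The events $\{F_c>0\}$ are disjoint, and so are the events $\{\hat F_c>0,\ \zeta_c\ge0\}$. Thus $\sum_c\mathbb P(F_c>0)\le1$ and $\sum_c\mathbb P(\hat F_c>0)\le2$. Summing (10) over $c$ shows that $S$ and $\hat S$ have the same winner except with $\bar\mu$-probability $C\epsilon$. The same is true of $\hat S'$.

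**Step 7. Removing the Noise under $\mu$:** By Steps 4–6, under $\bar\mu$ we have $O=(\mathrm{Win}_\theta,\mathrm{Win}_\theta)$ except with probability $C\epsilon$. By (9), under $\mu$ the election succeeds with $O_1=O_2$ except with probability $C\epsilon$.

Under $\mu$, condition on votes and coarse noise for which $\mathcal G$ holds and the election succeeds. By Step 4, the true winner $a$ is in $K$. The outputs $O_1,O_2$ are now i.i.d., with some law $(q_c)$. For $c\ne a$, the event $O_1=c$ requires the symmetric variable $\delta_c\zeta_c-\delta_a\zeta_a$ to be positive, so $q_c\le1/2$. Conditionally, therefore,
$$\mathbb P(O_1\ne a)\le2\sum_{c\ne a}q_c(1-q_c)\le2\,\mathbb P(O_1\ne O_2).$$
Averaging shows that $O_1=\mathrm{Win}_\theta$ except with probability $C\epsilon$ under $\mu$ as well. The theorem now follows from (9). ∎

### A.4 Proof for Theorem 2

Put $\Delta:=c_0\gamma$. Take the hard panel, an independent mirrored copy of it, and $N-2n_0$ further independent balanced experts. Let $\mu$ be the equal mixture of this law and the product of its marginals.

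Both $\mu$ and $\mu^\dagger$ are $(k+1)$-wise independent. Under each, the weights of one of the two panels have accuracy at least $1/2+\Delta/2$. Let $d_t$ be the total variation distance between the laws, under $\mu$ and $\mu^\dagger$, of the vote counts before round $t$. By (2), the learner's two expected accuracies in round $t$ sum to at most $1+d_t$. Its two regrets in that round thus sum to at least $\Delta-d_t$. It suffices to show that $d_t\to0$.

Encode votes as bits. The counts are sums of i.i.d. vectors with full support on $\{0,1\}^N$. By pairwise independence, their mean and covariance are the same under both laws. The lattice local limit theorem [20, §22] states that the mass function of a sum of $t$ such vectors is uniformly within $o(t^{-N/2})$ of the Gaussian density with the same mean and covariance.

The two mass functions therefore differ by $o(1)$ in total on the ball of radius $b\sqrt t$ about the mean, for each fixed $b$. By Chebyshev's inequality, each has mass at most $N/b^2$ outside that ball. Hence $d_t\to0$. ∎

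### A.5 Proof for Theorem 3 and Remark 1

Let $\Delta:=c_0\gamma$. Give each of the $n_0$ seats of the hard panel $B:=\lfloor N/n_0\rfloor\ge N/(2n_0)$ balanced candidates of the appropriate type. Choose one candidate per seat, uniformly and independently. The chosen candidates vote as the panel does. All other experts are balanced and independent. Every such law is $k$-wise independent and has optimal accuracy at least $1/2+\Delta$.

Call a query a *hit* if it contains more than $k$ chosen candidates. Any other query returns independent balanced votes, and all weights on it have accuracy $1/2$. Until the first hit, we can therefore couple the run with a run on fully independent experts. The queries of that run do not depend on the chosen candidates.

A query with $s_j$ candidates for seat $j$ is a hit with probability at most
$$\sum_{|I|=k+1}\prod_{j\in I}\frac{s_j}B\le\frac{(m/B)^{k+1}}{(k+1)!}\le\frac1{2T}.$$
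So with probability at least $1/2$ there is no hit at all. Regret is nonnegative in every round, so its average over the choice of candidates is at least $\Delta T/2$. Some fixed choice attains this bound. ∎

**Heterogeneous Competencies:** Choose distinct $\lambda_i>0$ with $\sum_i\lambda_i\le\Delta/16$. Independently for each $i$, overwrite the vote of expert $i$ by its good label with probability $\lambda_i$. This preserves $(k+1)$-wise independence and gives competencies $(1+\lambda_i)/2$. It changes every accuracy by at most $\Delta/16$.

In Appendix A.4, the two laws still have full support and equal means and covariances. The two regrets in round $t$ now sum to at least $3\Delta/4-d_t$. In the proof above, a learner can perform the overwriting itself, so the bound falls by at most $\Delta T/8$.

Both proofs use only that the panel is balanced, is $(k+1)$-wise independent and has advantage $\Delta$. They therefore also apply to example (1) with odd $n\in\{k+2,k+3\}$. ∎

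### A.6 Proof for Theorem 4

The successive votes observed from expert $i$ are i.i.d. with its marginal law $p_i$. For $n$ samples on $D$ symbols, the method of types gives $\mathbb P(\mathrm{KL}(\hat p\|p)>\beta/n)\le(n+1)^De^{-\beta}$ [21, Theorem 11.2.1]. Take a union bound over experts and sample sizes. With probability at least $1-1/T$, we have $p_i\in\mathcal P_i$ for all $i$ in all rounds.

Let $h^2(p,p'):=\sum_c(\sqrt{p(c)}-\sqrt{p'(c)})^2$. The metric $h$ bounds total variation distance. Its square is at most the KL divergence and is subadditive over products. Any two members of $\mathcal P_i$ thus satisfy $h^2\le4\beta/\max\{1,n_i\}$. On the event above, optimism gives
$$\mathbb P_{\rm maj}(\bar\mu,\theta^*)-\mathbb P_{\rm maj}(\bar\mu,\theta^t)\le2\Big(\sum_{i\in\operatorname{supp}\theta^t}\frac\beta{\max\{1,n_i\}}\Big)^{1/2}.$$
Over the rounds in which expert $i$ is queried, the terms $1/\max\{1,n_i\}$ sum to at most $2+\ln T$. Apply Cauchy–Schwarz across rounds, and then apply Theorem 1 to $\theta^*$ and to each $\theta^t$. This yields
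$$R_T\le1+2\sqrt{\beta NT(2+\ln T)}+C\gamma T,$$
which is the stated bound because $\beta\le CD\log(2NT)$. ∎
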